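\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Lever-Free Mechanical Realizations of Bicubic Impedances with Fewer Than Four Dampers Can Require Arbitrarily Many Springs and Inerters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that four is the least number of dampers with which all positive-real bicubic impedances have lever-free damper-spring-inerter realizations of bounded size. First, every such impedance is realized with at most four dampers and 14 energy storage elements. Then, an integral inequality is derived that bounds from below the number of energy storage elements in a network of any topology, in terms of its impedance and its damping rates. An exact one-damper construction attains this bound, up to a constant factor, on explicit families. In particular, for large $K$ and $M\ge K^2$, the impedance $1+\sum_{i=1}^3K^is/(s+M^i)$ needs only three springs when four dampers are available, while the least number of energy storage elements with two or three dampers is of order $\log K\log M$. For its analogue of degree $n\ge2$, with $K$ at least a constant times $n^4$, each damper removed costs this order, up to half of the $n+1$ dampers. Matching, unbounded estimates are also obtained for a family of one-damper bicubic impedances.
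\end{abstract}

\section{Introduction}

Passive network synthesis asks for a network of passive elements with a prescribed positive-real impedance \cite{AV73}. Since the introduction of the inerter \cite{Smi02}, results on resistors, inductors, capacitors, and transformers carry over to dampers, springs, inerters, and levers. With levers, Darlington's method \cite{Dar39} needs one damper and a number of energy storage elements (springs and inerters) bounded in terms of the degree. Without levers, the Bott-Duffin procedure \cite{BD49} also gives networks of bounded size, but it uses more dampers. For a bicubic impedance it uses up to five dampers and eight energy storage elements.

Wang and Chen \cite{WC21} characterized the bicubic impedances realizable with at most five elements. For impedances without poles or zeros on $j\mathbb R\cup\infty$, they obtained 33 configurations. All but one consist of two dampers and three energy storage elements. The exception \cite[Fig.~11]{WC21} is a bridge with one damper and four energy storage elements, whose degree drops to three by a cancellation. There, a damper is saved at the price of one further element. This raises the question of how large that price can be.

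Earlier results on restricted networks lead to finite lists of configurations. With one damper and one inerter, four springs do as much as any number of springs \cite{CS09}. In series-parallel networks with three energy storage elements, four dampers do as much as any number of dampers \cite{Hug20}. The closest lower bounds concern biquadratic minimum functions, which need six energy storage elements in series-parallel networks \cite{HS14} and, almost always, five in general networks \cite{Hug17}. These bounds leave the number of dampers free, so bounds of their kind cannot exceed the Bott-Duffin count.

This paper shows that the price of a damper is unbounded at fixed degree, and finds its order on explicit families. Four dampers and 14 energy storage elements realize every positive-real bicubic impedance (Theorem~\ref{thm:four}). The main tool for fewer dampers is a lower bound valid for all topologies (Theorem~\ref{thm:int}). It is matched, up to a constant factor, by exact realizations with one damper (Theorem~\ref{thm:one}) and with several dampers (Theorem~\ref{thm:stair}). In both cases the price is the logarithm of an impedance ratio times the logarithm of a frequency ratio. Consequently, for $r=1,2,3$, the classification in \cite{WC21} cannot be extended to a finite list of configurations with at most $r$ dampers that covers all bicubic impedances realizable with that many dampers (Corollary~\ref{cor}).

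Several ingredients are classical. Theorem~\ref{thm:four} is a short application of the even-part splitting of Miyata and Kuh \cite{Miy55,Kuh55}. The lower bound combines the no-gain property of transformerless networks \cite{FG52,Tal55} with a logarithmic integral in the spirit of Bode and Fano \cite{Fan50}. The construction uses Richards' transformation \cite{Ric47}, changes of internal coordinates \cite{How31}, and balanced realizations of dominant matrices \cite{SW58}. Transformerless networks with one resistor were studied by Fialkow \cite{Fia79}. The novelty claimed for Theorem~\ref{thm:one} therefore concerns the number of elements, rather than the bare existence of a realization.

All networks below are connected two-terminal networks of dampers, springs, and inerters with positive finite values. Levers are excluded.

\section{Problem Formulation}

For a positive-real function $Z$ and an integer $r\ge1$, let $E_r(Z)$ be the least number of energy storage elements in a network that realizes $Z$ with at most $r$ dampers. Put $E_r(Z)=\infty$ if there is no such network. The graph is arbitrary, and pole-zero cancellations are allowed. It is known that $E_r(Z)$ is at least the McMillan degree of $Z$ \cite{AV73}. An impedance of degree three is called \emph{bicubic}.

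The problem is to find the least $r$ for which $E_r$ is bounded on the positive-real bicubic impedances, and to estimate its growth for smaller $r$.

\section{Notations and Preliminaries}

Logarithms are natural, and $\log^+t:=\max\{\log t,0\}$. The constants $C$, $b_0$, $q_0$, $K_0$, and those implied by $O(\cdot)$ are absolute. For $t\ge2$, define $\ell(t)\ge0$ by $t=e^{\ell(t)}+e^{-\ell(t)}$. Scaling the impedance or the frequency by a positive constant changes only the element values.

For a real function $g$ on $j\mathbb R$ and for $x>0$, write
\[
\mathcal P[g](x):=\frac1\pi\int_{-\infty}^{\infty}\frac{x\,g(j\omega)}{x^2+\omega^2}\,d\omega .
\]
For a positive-real $Z$ that is not lossless, define $W_Z(x):=\exp\mathcal P[\log\Re Z](x)$.

\begin{lemma}\label{lem:PJ}
Let $f\not\equiv0$ be a complex rational function with no poles and $L$ zeros in $\Re s>0$. Then $G(x):=\mathcal P[\log|f|](x)-\log|f(x)|$ is nonnegative, and $\int_0^\infty G(x)\,dx/x\le\pi^2L/2$. If $L=0$, then $G\equiv0$.
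\end{lemma}
\begin{proof}
By the Poisson-Jensen formula, $G(x)=\sum_\zeta\log|(x+\bar\zeta)/(x-\zeta)|$, summed over these zeros. Each term is nonnegative. To integrate it, scale $\zeta$ to $e^{j\theta}$, use the symmetry $x\mapsto1/x$, and expand in powers of $x$ on $(0,1)$. The result is $4\sum_{k\text{ odd}}k^{-2}\cos k\theta\le\pi^2/2$.
\end{proof}

Networks will be constructed from quadratic forms. A \emph{lossless term} in real variables $x_1,\dots,x_\nu$ is an expression $y(s)(x_i\pm x_k)^2$, where $i\ne k$, and $y(s)$ is $\gamma/s$ or $\gamma s$ with $\gamma>0$. A form $Y(u,v)$ has an \emph{$L$-term representation} if there is a sum of at most $L$ lossless terms, in $u$, $v$, and auxiliary variables, whose minimum over the auxiliary variables is $Y(u,v)$ for every $s>0$.

\begin{lemma}\label{lem:cover}
Let $Q$ be the sum of $L$ lossless terms and the term $x_\nu^2$. If $\min\{Q:x_1=1\}=1/Z(s)$ for all $s>0$, then $E_1(Z)\le2L$.
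\end{lemma}
\begin{proof}
Take nodes $i^+$ and $i^-$ for each variable, with terminals $1^+$ and $1^-$. For a term $y(x_i-x_k)^2$, put elements of admittance $2y$ on the edges $i^+k^+$ and $i^-k^-$. For a term $y(x_i+x_k)^2$, put them on $i^+k^-$ and $i^-k^+$. Put a unit damper on $\nu^+\nu^-$.

For $s>0$, the admittance is the minimum of the Dirichlet sum over node velocities $V$ with $V(1^\pm)=\pm1/2$. This sum is convex, and it is unchanged when each $V(i^\pm)$ is replaced by $-V(i^\mp)$. Its minimum is therefore attained with $V(i^\pm)=\pm x_i/2$, where it equals $Q$.
\end{proof}

For a chain matrix $T=(T_{ik})$ with $\det T=1$, the \emph{admittance form} is
\[
Y_T(u,v):=(T_{22}u^2-2uv+T_{11}v^2)/T_{12}.
\]
Whenever $T_{11}/T_{12}>0$ and $Z_L>0$, completing the square gives
\begin{equation}\label{eq:chain}
\min_v\Big\{Y_T(u,v)+\frac{v^2}{Z_L}\Big\}=\frac{u^2}{Z},\qquad Z=\frac{T_{11}Z_L+T_{12}}{T_{21}Z_L+T_{22}} .
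\end{equation}

\section{Realizations with Four Dampers}

\begin{lemma}\label{lem:biq}
A nonzero positive-real function $H$ of degree at most two is the impedance, and also the admittance, of a series-parallel network with at most three dampers and six energy storage elements. Two dampers suffice if $H$ has a pole, or $\Re H$ has a zero, on $j\mathbb R\cup\infty$.
\end{lemma}
\begin{proof}
By duality it is enough to treat impedances. Degree at most one requires at most two dampers and one energy storage element. If $H$ has a pole or zero on $j\mathbb R\cup\infty$, its removal uses at most two energy storage elements and leaves degree at most one. Otherwise, subtract $\min\Re H(j\omega)$, which costs one damper unless this minimum is zero. The remainder has a zero on $j\mathbb R\cup\infty$ or is a biquadratic minimum function. In the latter case the Bott-Duffin network has two dampers and six energy storage elements \cite{BD49,HS14}.
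\end{proof}

\begin{theorem}\label{thm:four}
Every positive-real bicubic impedance $Z$ is realizable as a series-parallel network with at most four dampers and 14 energy storage elements.
\end{theorem}
\begin{proof}
If $Z$ has a pole on $j\mathbb R\cup\infty$, remove it and apply Lemma~\ref{lem:biq}. Otherwise its denominator $d$ is a Hurwitz cubic. Spectral factorization gives $\Re Z(j\omega)=|m(j\omega)/d(j\omega)|^2$, where $m(s)=\sum_{i=0}^3m_is^i$ has no zeros in $\Re s>0$ and all $m_i\ge0$. By partial fractions, $Z=Z_A+Z_B$, where $Z_A$ and $Z_B$ are proper, have denominator $d$, and satisfy
\[
\Re Z_A(j\omega)=\frac{(m_0-m_2\omega^2)^2}{|d(j\omega)|^2},\qquad
\Re Z_B(j\omega)=\frac{\omega^2(m_1-m_3\omega^2)^2}{|d(j\omega)|^2}.
\]
Both are positive-real, and a summand that vanishes identically is omitted.

Since $Z_A(\infty)=0$, one has $1/Z_A=\gamma s+H$, with $\gamma>0$ and $H$ positive-real of degree at most two. If $H$ has no pole on $j\mathbb R\cup\infty$, then $dZ_A$ is a quadratic without imaginary zeros, and
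\[
\Re H(j\omega)=(m_0-m_2\omega^2)^2/|(dZ_A)(j\omega)|^2 .
\]
This vanishes at $\omega=\sqrt{m_0/m_2}$, or at infinity if $m_2=0$. In every case, Lemma~\ref{lem:biq} realizes $Z_A$ with at most two dampers and seven energy storage elements. The function $Z_B(1/s)$ has the same form as $Z_A$, so interchanging springs and inerters gives the same counts for $Z_B$.
\end{proof}

\section{Main Results}

\subsection{A Lower Bound for Arbitrary Networks}

Consider a network with impedance $Z$, with $N$ energy storage elements, and with $r\ge1$ dampers of rates $c_1,\dots,c_r$. Put $R_i:=1/c_i$. Let $t_i(s)$ be the transfer function from the terminal force to the force in damper $i$.

\begin{lemma}\label{lem:t}
The following statements hold.
\begin{enumerate}
\item The $t_i$ have no poles in $\Re s>0$. A linear combination of them that is not identically zero has at most $N$ zeros there, and at most $N/2$ if $r=1$.
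\item $\sum_iR_i|t_i(j\omega)|^2=\Re Z(j\omega)$ for almost all $\omega$.
\item $R_it_i(x)^2\le\min\{R_i,Z(x)^2/R_i\}$ for $x>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give each spanning tree the product of its element admittances as weight. By Kirchhoff's rule \cite{SR61}, $t_i=P_i/D$. Here $D$ is the sum of all tree weights, and $P_i$ is a sum, with signs, of the weights of those trees whose path between the terminals uses damper $i$. Also, $D$ is the determinant of the grounded nodal admittance matrix. For $\Re s>0$ this matrix has positive definite Hermitian part, so $D\ne0$ there.

If there are $N_0$ springs, each $s^{N_0}P_i$ is a polynomial of degree at most $N$. If $r=1$, all trees counted in $P_1$ contain the same number of energy storage elements. The polynomial is then even or odd, so at most half of its zeros lie in $\Re s>0$. This proves Statement~1.

Statement~2 is the balance of average power. At $s=x>0$ all weights are positive, so $|t_i(x)|\le1$. By the maximum principle, the relative velocity across a damper is at most that across the terminals, so $R_i|t_i(x)|\le Z(x)$. Statement~3 follows.
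\end{proof}

The damper forces are thus prescribed in norm on the imaginary axis and constrained on the positive real axis. They can only fall below the size predicted by the Poisson integral through zeros in the right half-plane, and the number of these zeros is limited by $N$.

\begin{theorem}\label{thm:int}
If $Z$ is not lossless, then
\begin{equation}\label{eq:int}
N\ge\frac1{\pi^2}\int_0^\infty\log^+\frac{W_Z(x)}{\sum_{i=1}^r\min\{R_i,\,Z(x)^2/R_i\}}\,\frac{dx}{x}.
\end{equation}
For $r=1$, the factor $1/\pi^2$ can be replaced by $2/\pi^2$.
\end{theorem}
\begin{proof}
Let $f:=(\sqrt{R_i}\,t_i)_{i=1}^r$, and let $e$ be uniformly distributed on the unit sphere of $\mathbb C^r$. For almost every $e$, the function $e^*f$ is not identically zero. Let $G_e$ be the function that Lemma~\ref{lem:PJ} associates with it.

By unitary invariance, the mean of the nonnegative quantity $\log(\|y\|/|e^*y|)$ is the same finite constant for all $y\ne0$. Tonelli's theorem and Statement~2 of Lemma~\ref{lem:t} therefore give, for almost all $x$,
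\[
2\,\mathbb E\,G_e(x)=\mathcal P[\log\|f\|^2](x)-\log\|f(x)\|^2=\log\frac{W_Z(x)}{\|f(x)\|^2}.
\]
This function is nonnegative, so by Statement~3 it dominates the logarithm in \eqref{eq:int}. By Statement~1 and Lemma~\ref{lem:PJ}, its integral against $dx/x$ is at most $\pi^2N$, and at most $\pi^2N/2$ if $r=1$.
\end{proof}

\begin{remark}\label{rem:ends}
Suppose that $r=1$, and that $Z$ is finite with positive real part on $j\mathbb R\cup\infty$. Then $W_Z(x)$ tends to $Z(0)$ as $x\to0$ and to $Z(\infty)$ as $x\to\infty$. Convergence of \eqref{eq:int} forces $R_1=Z(0)=Z(\infty)$.
\end{remark}

\subsection{Realizations with One Damper}

For $a>b\ge3$, define
\[
H_{a,b}(s):=\frac{s^2+as+1}{s^2+bs+1}.
\]
For $p>1$ with $p+1/p<b$, put $\rho:=H_{a,b}(-p)=(a-p-1/p)/(b-p-1/p)$ and
\begin{equation}\label{eq:Hp}
H_{a,b,p}(s):=\frac{s^3+(a+2\rho p-p)s^2+(ap+2\rho-1)s+p}{s^3+(b+2p/\rho-p)s^2+(bp+2/\rho-1)s+p}.
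\end{equation}

The upper bound rests on three lemmas. The first realizes certain lossless two-ports near a symmetric lattice, which is the case $\varepsilon_k=0$. Its essential feature is that the permitted asymmetry does not depend on the number of resonances. Write $\sigma_k:=(-1)^{k+1}$.

\begin{lemma}\label{lem:lattice}
Let $J\ge2$ and $\Lambda\ge2$. Suppose that positive numbers $\Gamma_0,\dots,\Gamma_{J-1}$, $B_1,\dots,B_J$ and real numbers $\varepsilon_k$ satisfy
\[
2\le\frac{\Gamma_k}{\Gamma_{k-1}}\le\Lambda,\qquad 2\le\frac{B_k}{B_{k+1}}\le\Lambda,\qquad|\varepsilon_k|\le\frac1{8\Lambda}\qquad(1\le k<J).
\]
Then the following form has a $6J$-term representation:
\begin{equation}\label{eq:modal}
\frac{\Gamma_0}{s}(u-v)^2+\sum_{k=1}^{J-1}\frac{\big((1+\varepsilon_k)u+\sigma_k(1-\varepsilon_k)v\big)^2}{s/\Gamma_k+1/(B_ks)}+B_Js(u+\sigma_Jv)^2 .
\end{equation}
\end{lemma}
\begin{proof}
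The proof is given in Appendix~\ref{app:lattice}.
\end{proof}

For $q>1$, define
\begin{equation}\label{eq:U}
w:=\frac{s}{s^2+1},\qquad\lambda_i:=q^{i-1/2}+q^{1/2-i},\qquad
U(\lambda,\rho):=\begin{pmatrix}1&\rho\lambda w\\ \lambda w/\rho&1\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:line}
There is a constant $q_0\ge4$ with the following property. Let $q\ge q_0$ and $m\ge1$, and let $\rho_1,\dots,\rho_{2m}$ be a positive monotone sequence with $|\log(\rho_{2m}/\rho_1)|\le1/(8q)$. Then the admittance form of
\begin{equation}\label{eq:T}
T:=\prod_{i=1}^m\frac{U(\lambda_i,\rho_{2i-1})\,U(\lambda_i,\rho_{2i})}{1-\lambda_i^2w^2},
\end{equation}
with the factors ordered from left to right, has a $12m$-term representation.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:line}, using Lemma~\ref{lem:lattice}.
\end{proof}

\begin{lemma}\label{lem:bump}
There are constants $b_0\ge3$ and $C$ such that, for $b\ge b_0$ and $a\ge2b$, both $E_1(H_{a,b})$ and $E_1(1/H_{a,b})$ are at most $C\log(a/b)\log a$.
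\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:bump}. It cascades $O(\log(a/b))$ two-ports from Lemma~\ref{lem:line}, each with $O(\log a)$ elements.
\end{proof}

\begin{theorem}\label{thm:one}
Let $a>b\ge3$, $p>1$, and $p+1/p<b$. Then $H_{a,b,p}$ is a positive-real bicubic impedance without poles or zeros on $j\mathbb R\cup\infty$. For $Z=H_{a,b}$ and for $Z=H_{a,b,p}$,
\begin{equation}\label{eq:one}
E_1(Z)\ge\frac4{\pi^2}\Big(\ell(\sqrt{ab})^2-\ell(b)^2\Big)\ge\frac1{\pi^2}\log\frac ab\,\log a .
\end{equation}
If also $b\ge b_0$ and $a\ge2b$, then $E_1(Z)=O(\log(a/b)\log a)$.
\end{theorem}
\begin{proof}
Write $H:=H_{a,b}$, $S:=(H-\rho)/(H+\rho)$, and $A:=(p-s)^2/(p+s)^2$. After cancelling a factor $s+p$, direct calculation gives
\begin{equation}\label{eq:scat}
H_{a,b,p}=\rho\,\frac{1+AS}{1-AS}.
\end{equation}
The function $S$ has degree two and zeros $-p$ and $-1/p$, and $|S|<1$ on the closed right half-plane including infinity. Thus exactly one cancellation occurs in $AS$, which has degree three. The first assertion follows.

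The right side of \eqref{eq:scat} is the impedance of a symmetric lattice terminated in $H$, with two springs of impedance $\rho s/p$ and two inerters of impedance $\rho p/s$. Hence $E_1(H_{a,b,p})\le E_1(H)+4$, and Lemma~\ref{lem:bump} gives the upper bounds.

For the lower bounds, put $\mu:=\sqrt{ab}$. On the imaginary axis,
\[
\Re H=\Big|\frac{s^2+\mu s+1}{s^2+bs+1}\Big|^2,\qquad
\Re H_{a,b,p}=\Big|\frac{1-S}{1-AS}\Big|^2\,\Re H .
\]
Neither quotient has a pole or zero in $\Re s>0$. For $x>0$, one has $H(x)<a/b<\rho$, so $S(x)<0$. Since $0\le A(x)\le1$, the second quotient is at least one at $x$. By Lemma~\ref{lem:PJ}, both choices of $Z$ satisfy
\[
W_Z(x)\ge\Big(\frac{x^2+\mu x+1}{x^2+bx+1}\Big)^2 .
\]
By Remark~\ref{rem:ends}, a one-damper realization has $R_1=1$, so the denominator in \eqref{eq:int} is at most one. Differentiation in $t$ shows that
\[
\int_0^\infty\log\frac{x^2+tx+1}{(x+1)^2}\,\frac{dx}x=\ell(t)^2\qquad(t\ge2).
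\]
Theorem~\ref{thm:int} now gives the first inequality in \eqref{eq:one}. Finally, $\ell'(t)\ge1/t$ gives $\ell(\mu)-\ell(b)\ge\frac12\log(a/b)$, while $\ell(t)\ge\log(t/2)$ and $b\ge3$ give $\ell(\mu)+\ell(b)\ge\frac12\log a$.
\end{proof}

\subsection{Realizations with Several Dampers}

For $n\ge2$, $K\ge4$, and $M\ge K^2$, define the degree-$n$ impedance
\begin{equation}\label{eq:stair}
Z_n(s):=1+\sum_{i=1}^n\frac{K^is}{s+M^i}.
\end{equation}
Its magnitude rises through the $n+1$ levels $1,K,\dots,K^n$. The next lemma charges a network for each level that has no damper of comparable impedance. It applies to approximate realizations as well as exact ones.

\begin{lemma}\label{lem:low}
Suppose that a network has at most $r\le n$ dampers and $N$ energy storage elements, and that its impedance $Z$ satisfies
\begin{equation}\label{eq:approx}
|Z(j\omega)-Z_n(j\omega)|\le\tfrac12\Re Z_n(j\omega)\qquad\text{for all }\omega\in\mathbb R .
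\end{equation}
Then
\[
N\ge\frac{n+1-r}{\pi^2}\,\log\frac MK\,\log^+\frac{\sqrt K}{128r}.
\]
\end{lemma}
\begin{proof}
Consider the disjoint intervals $I_i:=[M^i,M^{i+1}/K]$ for $0\le i\le n$, and let $x\in I_i$. Since $\Re Z(j\omega)\ge\frac12K^i\omega^2/(\omega^2+M^{2i})$, Lemma~\ref{lem:PJ} gives
\[
W_Z(x)\ge\frac{K^ix^2}{2(x+M^i)^2}\ge\frac{K^i}8 .
\]
By \eqref{eq:approx}, $Z$ has no poles on $j\mathbb R\cup\infty$. Hence
\[
Z(x)=\mathcal P[\Re Z](x)\le\tfrac32Z_n(x)\le\tfrac32K^i\sum_{k\ge0}\big(K^{-k}+(K/M)^k\big)\le4K^i .
\]
At least $n+1-r$ of the disjoint windows $(K^{i-1/2},K^{i+1/2})$, $0\le i\le n$, contain no damper impedance. For each such $i$, the denominator in \eqref{eq:int} is at most $16rK^{i-1/2}$ on $I_i$. Since $\int_{I_i}dx/x=\log(M/K)$, Theorem~\ref{thm:int} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:up}
If $K$ exceeds an absolute constant and $(n+1)/2\le r\le n$, then $E_r(Z_n)\le n+O\big((n+1-r)\log K\log M\big)$.
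\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:up}, using Lemma~\ref{lem:bump}.
\end{proof}

\begin{theorem}\label{thm:stair}
There are constants $K_0$ and $C$ such that the following statements hold for $n\ge2$, $K\ge K_0n^4$, and $M\ge K^2$.
\begin{enumerate}
\item If $r\ge n+1$, then $E_r(Z_n)=n$.
\item If $r\le n$, then $E_r(Z_n)\ge(n+1-r)\log K\log M/(8\pi^2)$. The same bound holds for every network with at most $r$ dampers that satisfies \eqref{eq:approx}.
\item If $(n+1)/2\le r\le n$, then $E_r(Z_n)\le n+C(n+1-r)\log K\log M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each nonconstant term of \eqref{eq:stair} is a damper in parallel with a spring. Together with the degree bound, this proves Statement~1. Take $K_0\ge128^4$. Then $\sqrt K/(128r)\ge K^{1/4}$ and $M/K\ge\sqrt M$, so Lemma~\ref{lem:low} gives Statement~2. For $K_0$ large enough, Statement~3 is Lemma~\ref{lem:up}.
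\end{proof}

For the bicubic impedance $Z_3$ with these parameters, every number of dampers is covered. One damper is impossible by Remark~\ref{rem:ends}. With two or three dampers, the least number of energy storage elements is of order $\log K\log M$. With four or more, it is three.

\begin{corollary}\label{cor}
The function $E_r$ is bounded on the positive-real bicubic impedances if and only if $r\ge4$. For $r=1,2,3$, it takes arbitrarily large finite values on bicubic impedances without poles or zeros on $j\mathbb R\cup\infty$. For these $r$, no finite set of configurations with at most $r$ dampers covers all bicubic impedances realizable with at most $r$ dampers.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:four} for $r\ge4$, Theorem~\ref{thm:one} for $r=1$, and Theorem~\ref{thm:stair} with $n=3$ for $r=2,3$.
\end{proof}

\section{Numerical Examples}

\begin{example}
Let $a=10^6$ and $b=10^3$. Then $\ell(\sqrt{ab})\approx10.362$ and $\ell(b)\approx6.908$, so the middle expression in \eqref{eq:one} exceeds $24.1$. Any one-damper realization of $H_{a,b}$, or of one of the bicubic impedances $H_{a,b,p}$, would therefore contain at least 25 springs and inerters. With two dampers, $H_{a,b}=1+(a-b)s/(s^2+bs+1)$ needs only one spring and one inerter.
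\end{example}

\begin{example}
The method of Appendices~\ref{app:lattice}--\ref{app:bump} can also work outside the parameter ranges stated there. With $a=27/7$, $b=7/3$, and a single two-port with $m=1$, it leads to the form
\[
\frac{(x-v)^2+7(x-u)^2}{6s}+\frac{7s}{48}(u-v)^2+\frac{4s}3(x+v)^2+v^2 .
\]
Its minimum over $x$ and $v$ is $u^2/H_{a,b}(s)$. Lemma~\ref{lem:cover} turns it into a six-node network with one unit damper, springs of stiffness $1/3$ and $7/3$, and inerters of inertance $7/24$ and $8/3$. Each spring and inerter occurs twice.
\end{example}

\section{Conclusion}

Four dampers are necessary and sufficient for realizing all positive-real bicubic impedances by lever-free networks of bounded size. Below this threshold, the number of springs and inerters was determined up to constant factors on explicit families. The constants in the upper bounds are large and have not been optimized. For degree $n\ge4$, Theorem~\ref{thm:stair} shows that bounded size requires at least $n+1$ dampers. Whether $n+1$ always suffice is not settled here, nor is the order of $E_r(Z_n)$ for $2\le r<(n+1)/2$.

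\appendix

\section{Proof of Lemma~\ref{lem:lattice}}\label{app:lattice}

The $k$th summand of \eqref{eq:modal} is the minimum over $z_k$ of
\[
\frac{\Gamma_k}s\big(z_k-(1+\varepsilon_k)u\big)^2+B_ks\big(\sigma_kz_k+(1-\varepsilon_k)v\big)^2 .
\]
Put $\delta:=1/(4\Lambda)$ and $\delta_k:=\delta+\varepsilon_k\in[\delta/2,3\delta/2]$. Set $x_0:=v$ and $x_J:=u$, and substitute
\[
z_k=-\delta x_{k-1}+x_k+\delta_kx_{k+1}\qquad(1\le k<J).
\]
For fixed $u$ and $v$, this is a bijective change of the auxiliary variables, since its matrix is strictly diagonally dominant.

Write $\xi_k:=x_k-u$ and $\eta_k:=\sigma_kx_k+v$, so that $\xi_J=\eta_0=0$. Then \eqref{eq:modal} is the minimum of $F/s+sG$ over $x_1,\dots,x_{J-1}$, where
\begin{align*}
F&=\Gamma_0\xi_0^2+\sum_{k=1}^{J-1}\Gamma_k(-\delta\xi_{k-1}+\xi_k+\delta_k\xi_{k+1})^2,\\
G&=B_J\eta_J^2+\sum_{k=1}^{J-1}B_k(\delta\eta_{k-1}+\eta_k-\delta_k\eta_{k+1})^2 .
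\end{align*}
Identify $F$ and $G$ with their symmetric matrices in $(\xi_0,\dots,\xi_{J-1})$ and $(\eta_1,\dots,\eta_J)$. Entries more than two places from the diagonal vanish. The other off-diagonal entries satisfy
\begin{align*}
F_{k-1,k}&\le\tfrac32\delta\Gamma_{k-1}-\delta\Gamma_k\le0,& F_{k-1,k+1}&=-\delta\delta_k\Gamma_k\le0,\\
G_{k,k+1}&\le-\tfrac12\delta B_k+\delta B_{k+1}\le0,& G_{k-1,k+1}&=-\delta\delta_kB_k\le0 .
\end{align*}
When all these variables equal one, each of the linear forms being squared takes a value in $[3/4,5/4]$. Each row sum has at most one negative contribution, which comes from a neighboring square. Hence the sums of row $k$ of $F$ and of $G$ are at least
\[
\big(\tfrac34-\tfrac54\delta\Lambda\big)\Gamma_k>0\qquad\text{and}\qquad\big(\tfrac34-\tfrac{15}8\delta\Lambda\big)B_k>0,
\]
respectively. Therefore all coefficients in the identity
\[
F=\sum_k\Big(\sum_lF_{kl}\Big)\xi_k^2+\sum_{k<l}(-F_{kl})(\xi_k-\xi_l)^2
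\]
are nonnegative, and at most $3J$ are nonzero. The same holds for $G$. Up to sign, each of $\xi_k$, $\xi_k-\xi_l$, $\eta_k$, and $\eta_k-\eta_l$ is a sum or difference of two distinct variables among $x_0,\dots,x_J$. Thus $F/s+sG$ is a sum of at most $6J$ lossless terms. \qed

\section{Proof of Lemma~\ref{lem:line}}\label{app:line}

Scaling all $\rho_l$ by a constant only scales $Y_T$, so assume $\rho_1=1$. Put $J:=2m$, $\epsilon:=1/(8q)$, and $\kappa_l:=q^{l-m-1/2}$ for $1\le l\le J$. Note that $\det T=1$.

\emph{Phase.} Let $\theta_i(\omega):=\arctan(\omega q^{1/2-i})+\arctan(\omega q^{i-1/2})$. Then $\lambda_iw(j\omega)=j\tan\theta_i$ and $(1-\lambda_i^2w^2)^{-1}=\cos^2\theta_i$. Identify the vector $(jy_1,y_2)^T$ with the real vector $(y_1,y_2)^T=g(\sin\Phi,\cos\Phi)^T$, where $g>0$. The matrix $\cos\theta_i\,U(\lambda_i,\rho)$ then acts as $D_\rho O_iD_\rho^{-1}$, where $D_\rho:=\operatorname{diag}(\rho,1)$ and the rotation $O_i$ increases $\Phi$ by $\theta_i$.

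Thus the second column $(jg\sin\Phi,\,g\cos\Phi)^T$ of $T(j\omega)$ is obtained from $(0,1)^T$ by rotations of total angle
\[
\varphi(\omega):=2\sum_{l=1}^J\arctan(\omega/\kappa_l),
\]
separated by maps $\operatorname{diag}(e^{\tau_l},1)$. Here $\tau_l=\log(\rho_{l+1}/\rho_l)$, and $\sum|\tau_l|\le\epsilon$ by monotonicity.

The map $\operatorname{diag}(e^\tau,1)$ fixes the vectors $(0,\pm1)^T$. It changes each of $\log g$ and $\Phi$ by at most $|\tau|$, and its action on $\Phi$ has derivative in $[e^{-|\tau|},e^{|\tau|}]$. Since every $\theta_i'$ is positive, the chain rule gives
\begin{equation}\label{eq:phase}
|\log g|\le\epsilon,\qquad|\Phi-\varphi|\le\epsilon,\qquad e^{-\epsilon}\le\Phi'/\varphi'\le e^\epsilon .
\end{equation}
In particular, $\Phi$ increases strictly from $0$ to $J\pi$ on $[0,\infty]$. For $1\le k<J$, define $\omega_k$ by $\Phi(\omega_k)=k\pi$, and put $g_k:=g(\omega_k)$.

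\emph{Partial fractions.} Write $T=\widehat T/\Delta$, where $\Delta:=\prod_i((s^2+1)^2-\lambda_i^2s^2)$ is positive on the imaginary axis. The polynomials $\Delta$, $\widehat T_{11}$, and $\widehat T_{22}$ are even of degree $2J$, and $\widehat T_{12}$ is odd of degree $2J-1$. Hence the zeros of $\widehat T_{12}$ are exactly $0$ and $\pm j\omega_k$, all simple. The form $Y_T$ is odd in $s$, and its only poles are simple ones at these points and at infinity.

At $s=j\omega_k$, one has $T_{22}=(-1)^kg_k$, $T_{11}=1/T_{22}$, and $dT_{12}/ds=(-1)^kg_k\Phi'(\omega_k)$. The residue of $Y_T$ there is therefore $(u+\sigma_kv/g_k)^2/\Phi'(\omega_k)$. Since $T(0)$ is the identity, the residue at zero is $(u-v)^2/\Phi'(0)$. The symmetry $T(1/s)=T(s)$ gives the same coefficient at infinity. As $\sigma_J=-1$, it follows that $Y_T$ equals \eqref{eq:modal} with $\Gamma_0=B_J=1/\Phi'(0)$ and
\[
\varepsilon_k=\frac{g_k-1}{g_k+1},\qquad\Gamma_k=\frac2{(1+\varepsilon_k)^2\Phi'(\omega_k)},\qquad B_k=\frac{\Gamma_k}{\omega_k^2}\qquad(1\le k<J).
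\]
By \eqref{eq:phase}, $|\varepsilon_k|\le\epsilon/2=1/(16q)$.

\emph{Estimates.} Let $\omega=tq^{k-m}$, with $1/2\le t\le2$ and $1\le k<J$. Separate the terms $l=k,k+1$ in $\varphi$, and bound the others by geometric series. Uniformly in $k$ and $m$, this gives
\begin{align*}
\varphi(\omega)&=k\pi+2q^{-1/2}(t-1/t)+O(q^{-3/2}),\\
\omega\varphi'(\omega)&=2q^{-1/2}(t+1/t)+O(q^{-3/2}).
\end{align*}
For large $q$, \eqref{eq:phase} and the intermediate value theorem now give $\omega_k=q^{k-m}(1+O(q^{-1/2}))$. Also $\varphi'(0)=(2/\kappa_1)(1+O(1/q))$ and $\kappa_1\kappa_J=1$. Consequently,
\[
\Gamma_{k-1}=\frac{\kappa_k}2\big(1+O(q^{-1/2})\big),\qquad B_k=\frac1{2\kappa_k}\big(1+O(q^{-1/2})\big)\qquad(1\le k\le J).
\]
For $q$ at least an absolute constant $q_0$, all ratios $\Gamma_k/\Gamma_{k-1}$ and $B_k/B_{k+1}$ lie in $[2,2q]$. Lemma~\ref{lem:lattice} applies with $\Lambda=2q$. \qed

\section{Proof of Lemma~\ref{lem:bump}}\label{app:bump}

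Take $b_0:=128q_0^{9/2}$ and $\mu:=\sqrt{ab}$. Let $m_*\ge1$ be the largest integer with $(m_*-\frac12)\log q_0\le\ell(\mu)$, and define $q$ by $(m_*-\frac12)\log q=\ell(\mu)$. With $\lambda_i$ as in \eqref{eq:U},
\[
q_0\le q\le q_0^3,\qquad m_*=O(\log a),\qquad\lambda_{m_*}=\mu,\qquad2\le\lambda_{i+1}/\lambda_i\le q .
\]

\emph{One step.} For $1\le h\le\sqrt{a/b}$, put $F_h:=(1+h\mu w)/(1+\mu w/h)$. Thus $F_1=1$ and $F_{\sqrt{a/b}}=H_{a,b}$. For $0<\lambda\le\mu$, put
\[
h':=\frac{\lambda+h\mu}{h\lambda+\mu}\in[1,h],\qquad\rho:=hh' .
\]
Richards' transformation takes the form
\begin{equation}\label{eq:rich}
F_h=\frac{F_{h'}+\rho\lambda w}{1+\lambda wF_{h'}/\rho}.
\end{equation}
Indeed, after multiplication by $1+\mu w/h'$, the numerator and denominator become $(1+\lambda w)(1+h\mu w)$ and $(1+\lambda w)(1+\mu w/h)$. Moreover, $h'=1$ if $\lambda=\mu$, and with $z:=h\lambda/\mu$,
\begin{equation}\label{eq:progress}
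\frac{z(1-h^{-2})}{1+z}=1-\frac{h'}h\le\log\frac h{h'}\le z .
\end{equation}

\emph{One pass.} A pass of length $m\le m_*$ applies this step with $\lambda=\lambda_1,\lambda_1,\dots,\lambda_m,\lambda_m$. It produces $h=h_0\ge\dots\ge h_{2m}$ and the nonincreasing sequence $\rho_l=h_{l-1}h_l$. By \eqref{eq:rich}, $F_h$ is the impedance of the two-port \eqref{eq:T} terminated in $F_{h_{2m}}$.

Put $\alpha:=1/(16q)$, and call the pass \emph{admissible} if $\log(h/h_{2m})\le\alpha$. In that case $\log(\rho_1/\rho_{2m})\le2\alpha$, so Lemma~\ref{lem:line} applies. If $\log h\le\alpha$, the pass of length $m_*$ is admissible and ends at $1$.

Suppose that $\log h>\alpha$, and choose the largest $m$ with $h\lambda_m/\mu\le\alpha/4$. It exists because $h\lambda_1/\mu\le2\sqrt q/b\le\alpha/4$, and it is less than $m_*$. By \eqref{eq:progress},
\[
\log\frac h{h_{2m}}\le\frac{2h}\mu\sum_{i\le m}\lambda_i\le\frac{4h\lambda_m}\mu\le\alpha ,
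\]
so this pass is admissible.

The pass lowers $\log h$ by at least $\alpha^2/(32q)$. This is clear if $\log(h/h_{2m-1})\ge\alpha/2$. Otherwise $h_{2m-1}\ge h/2$ and $1-h_{2m-1}^{-2}\ge1-e^{-\alpha}\ge\alpha/2$. By the maximality of $m$, $h\lambda_m/\mu>\alpha/(4q)$. The last step therefore has $\alpha/(8q)\le z\le1$, and \eqref{eq:progress} gives the claim.

\emph{Assembly.} Since $q\le q_0^3$, a sequence of $L=O(\log(a/b))$ admissible passes takes $h$ from $\sqrt{a/b}$ to exactly $1$. Let $Y_1,\dots,Y_L$ be their admittance forms. By \eqref{eq:chain},
\[
\min_{u_1,\dots,u_L}\Big\{\sum_{i=1}^LY_i(u_{i-1},u_i)+u_L^2\Big\}=\frac{u_0^2}{H_{a,b}} .
\]
Lemmas~\ref{lem:line} and~\ref{lem:cover} give $E_1(H_{a,b})\le24m_*L$. Identity \eqref{eq:rich} remains true when $F_h$, $F_{h'}$, and $\rho$ are replaced by their reciprocals. The same argument therefore applies to $1/H_{a,b}$. \qed

\section{Proof of Lemma~\ref{lem:up}}\label{app:up}

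Put $\nu:=n+1-r$, so that $2\nu-1\le n$, and put $\psi_i(s):=s/(s+M^i)$. Below, $X\sim Y$ means $X/Y=1+O(1/K)$. For parameters $\eta_1,\dots,\eta_{\nu-1}$ and $\eta_\nu:=0$, set $e_2:=K^2+K+\eta_1$ and $e_i:=K^i$ for $i>2$. Then
\begin{equation}\label{eq:split}
Z_n=V_0+\sum_{k=1}^{\nu-1}V_k+\sum_{i=2\nu}^ne_i\psi_i,
\end{equation}
where
\begin{align*}
V_0&:=1+(K+\eta_1)(\psi_1-\psi_2),\\
V_k&:=-\eta_k\psi_{2k-1}+e_{2k}\psi_{2k}+(K^{2k+1}+\eta_{k+1})\psi_{2k+1}.
\end{align*}
The parameters will be chosen in the order $k=\nu-1,\dots,1$, with $0\le\eta_k\le2K^{2k}/M^2$, so that each $V_k$ needs only one damper.

Fix $k\ge1$, and normalize $V_k$ as
\[
V(s):=K^{2-2k}V_k(M^{2k-2}s)=\sum_{i=1}^3f_i\psi_i(s).
\]
Here $f_1=-\eta$ with $\eta:=K^{2-2k}\eta_k\in[0,2K^2/M^2]$, while $f_2\sim K^2$ and $f_3\sim K^3$. Put $S_l:=\sum_if_iM^{-il}$ for $l=0,1,2$. Throughout this range of $\eta$, one has $S_0\sim K^3$ and $S_1\sim K^2/M^2$.

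At $\eta=0$, the Cauchy-Schwarz inequality gives $S_0S_2>S_1^2$. At $\eta=2K^2/M^2$, one has $M^4S_2=-2K^2+f_2+f_3/M^2<0$ for large $K$. By continuity, $\eta$ can be chosen so that $S_0S_2=S_1^2$.

Since $V=S_1s-S_2s^2+\cdots$ near zero and $V(\infty)=S_0$, the function $1/V-1/(S_1s)$ then equals $1/S_0$ both at zero and at infinity. Hence
\[
\frac1V=\frac1{S_1s}+\frac1{S_0}\,\frac{s^2+\beta_2s+\beta_0}{s^2+\beta_1s+\beta_0}.
\]
With $\Sigma:=M+M^2+M^3$, comparison of coefficients gives
\[
\beta_0=\frac{M^6S_1}{S_0}\sim\frac{M^4}K,\qquad
\beta_1=\frac{\sum_if_i(\Sigma-M^i)}{S_0}\sim\frac{M^3}K,\qquad
\beta_2=\Sigma-\frac{S_0}{S_1}\sim M^3 .
\]
Thus $V$ is a spring in parallel with the impedance $S_0/H_{a,b}(s/\sqrt{\beta_0})$, where $a\sim M\sqrt K$ and $b\sim M/\sqrt K$.

Similarly, $V_0(s)=H_{a,b}(s/M^{3/2})$, where now
\[
b=M^{1/2}+M^{-1/2},\qquad a=b+(K+\eta_1)(M^{1/2}-M^{-1/2}).
\]
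In both cases $a/b\sim K$, $\log a=O(\log M)$, and $b\ge b_0$ for large $K$. By Lemma~\ref{lem:bump}, each of $V_0,\dots,V_{\nu-1}$ is realizable with one damper and $O(\log K\log M)$ energy storage elements. Each of the other $n-2\nu+1$ terms in \eqref{eq:split} needs one damper and one spring. The series connection has $n-\nu+1=r$ dampers and at most $n+O(\nu\log K\log M)$ energy storage elements. \qed

\end{document}
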